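# A reweighted two-step method for normalized Nash equilibria under dense and nonlinear capacity constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized Nash equilibrium; Normalized equilibrium; Quasi-variational inequality problems; Two-step methods; Parallel complexity

## Abstract

In a generalized Nash equilibrium problem with shared constraints, a normalized equilibrium is selected by assigning a weight to each of the $N$ players. We show that letting an algorithm change these weights by a small relative amount $\theta$ can reduce the number of rounds exponentially. We assume that the interaction mapping is co-coercive and strongly monotone with condition number $\chi$, that each player enters the shared constraints through one convex activity level, and that a Slater point is known. The constraints are convex with nonnegative, order-preserving gradients, and may be dense and nonlinear. Our prediction–correction method keeps its iterates feasible and comes within distance $\varepsilon$ of an exact normalized equilibrium. Its number of parallel rounds is polynomial in $\chi$ and $1/\theta$, and polylogarithmic in $N$, $1/\varepsilon$ and the range of the data. For scalar players with linear packing constraints and fixed $\chi,\theta$, the work outside gradient evaluations is nearly linear in the size of the constraint matrix. In contrast, deterministic methods need order $N$ matrix–vector products at high accuracy if the weights are fixed, and order $\sqrt N$ queries if they see only the players' moving feasible sets.

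## 1. Introduction

The generalized Nash equilibrium problem (GNEP), which goes back to Debreu (1952), describes players who restrict one another's choices. A typical source of such restrictions is a system of common capacities, such as link bandwidths or pollution limits (Krawczyk and Uryasev, 2000).

The GNEP can be written as a quasi-variational inequality (QVI); see Harker (1991). When the constraints are shared and convex, Rosen (1965) obtained equilibria from ordinary variational inequalities by giving each player a positive weight. These are the normalized equilibria, and equal weights give the variational equilibrium. Four groups of methods are relevant here.

1. Merit-function and relaxation methods (Krawczyk and Uryasev, 2000; von Heusinger and Kanzow, 2009) fix the weights. Each iteration solves an optimization problem over the whole joint feasible set.

2. Newton-type and active-set methods (Dreves et al., 2011; Bemporad and Tatarenko, 2026) reach high accuracy, at the price of solving linear systems that couple the players.

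3. Primal–dual and penalty methods have cheap iterations (Yi and Pavel, 2019). Their rates are sublinear, or linear with constants that depend on an error bound (Tseng, 1995). For strongly monotone games, Tatarenko et al. (2026) obtain squared distance $O(k^{-2/3})$ after $k$ iterations under Slater's condition, and $O(k^{-1})$ under a global error bound. Yin et al. (2026) treat linear equality constraints and drop the requirement of a common multiplier.

4. Projection-like methods (Zhang et al., 2010; Han et al., 2012) project onto the players' feasible sets at the current iterate and accept any equilibrium. The method of Han et al. (2012) combines a prediction and a correction under a co-coercivity assumption.

The last group is attractive because its steps are parallel, use little storage, and do not insist on a particular equilibrium. We ask how much this last freedom is worth. A benchmark is provided by packing problems, which have parallel, nearly linear-time algorithms whose cost is polynomial in $1/\varepsilon$ (Luby and Nisan, 1993; Young, 2001; Allen-Zhu and Orecchia, 2019; Diakonikolas et al., 2020). Solving packing linear programs exactly is P-hard (Trevisan and Xhafa, 1998).

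In this paper we show that a very small part of this freedom yields polylogarithmic dependence on both the accuracy and the dimension. The prediction step limits the total amount of payoff redistributed among the players. This restricted problem needs only a crude solution, and its errors are absorbed by the weights. The contributions are as follows.

1. For a co-coercive, strongly monotone mapping and any compact convex joint feasible set, the outer iteration converges linearly to a normalized equilibrium with weights in $[1-\theta,1+\theta]$. The rate depends only on $\chi$ (Theorem 5.1).

2. For the capacity constraints of Assumption B, relative accuracy $\varepsilon$ costs
$$O\big(\chi^3\theta^{-2}\ln^6(\chi\Omega/\varepsilon)\ln^2(2N)\big)$$
rounds of single-player computations and constraint evaluations. Here $\Omega$ bounds the constraint violation (Theorem 5.2). No sparsity, rank condition or Hoffman constant is involved. The same bound, with accuracy measured by a gap function, holds for separable convex costs without strong convexity.

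3. On a simple subclass, no deterministic method achieves a polylogarithmic bound using only the moving feasible sets, or using matrix–vector products with the weights held fixed (Theorems 6.1 and 6.2).

Several tools are classical. The merit function is a weighted form of the regularized gap function of Fukushima (1992). That an approximate optimum lies near an exact optimum of a perturbed objective is the principle of Brøndsted and Rockafellar (1965). The prediction uses exponentiated gradients (Kivinen and Warmuth, 1997), switching between objective and constraint steps (Polyak, 1967), and dual recovery by averaging (Nemirovski et al., 2010). The repair procedure is related to greedy and parallel covering (Wolsey, 1982; Luby and Nisan, 1993). The lower bounds use adversaries in the manner of Karp et al. (1988) and Nemirovsky (1992).

Section 2 states the problem, and Section 3 collects two preliminary lemmas. Section 4 describes the algorithm, and Section 5 gives its convergence and complexity. Section 6 contains the lower bounds, and Section 7 concludes. All proofs are in the Appendix.

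## 2. The GNEP and its QVI formulation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Vector inequalities, minima and positive parts $(\cdot)_+$ are componentwise.

Player $i$ chooses $x_i$ in a compact convex set $X_i\subset\mathbb R^{n_i}$ and has cost $f_i(x_i)+u_i(x)$. The function $f_i$ is continuous and convex, and $u_i$ is convex and differentiable in $x_i$. The joint feasible set $X\subseteq\prod_iX_i$ is nonempty, closed and convex. Put
$$F_i=\nabla_{x_i}u_i,\qquad K_i(x)=\{z_i:(z_i,x_{-i})\in X\},\qquad K(x)=\prod_iK_i(x),$$
$$\ell_i(x;z_i)=F_i(x)^T(x_i-z_i)+f_i(x_i)-f_i(z_i).$$
A point $x\in X$ is a generalized Nash equilibrium (GNE) if each $x_i$ minimizes the cost of player $i$ over $K_i(x)$. Equivalently, it solves the mixed QVI
$$\sum_i\ell_i(x;z_i)\le0\qquad\text{for all }z\in K(x).$$

**Definition 2.1.** For $r>0$ in $\mathbb R^N$ and $x\in X$, let
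$$G_r(x)=\max_{z\in X}\sum_ir_i\ell_i(x;z_i).$$
The point $x$ is a *normalized equilibrium with weights $r$* if $G_r(x)=0$.

By convexity, player $i$ cannot lower its cost by more than $G_r(x)/r_i$ through a feasible unilateral move. In particular, every normalized equilibrium is a GNE. We take $\mathbf 1$ as the desired weight vector. For other weights, multiply the costs by them and apply the assumptions to the resulting game.

**Assumption A.** There are known constants $\mu\ge0$ and $\chi\ge1$ such that, for all $x,y\in X$,
$$\mu\|x-y\|^2\le(F(x)-F(y))^T(x-y),$$
$$\|F(x)-F(y)\|^2\le\chi\mu\,(F(x)-F(y))^T(x-y).$$

For $\mu>0$ these are strong monotonicity and co-coercivity. A $\mu$-strongly monotone, $L$-Lipschitz mapping satisfies them with $\chi=(L/\mu)^2$. The case $\mu=0$, $\chi=1$ covers constant $F$, and hence separable convex costs.

We also suppose that a number $M>0$ is known with
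$$\sum_i|\ell_i(x;z_i)|+\mu\|z-x\|^2\le M\qquad\Big(x\in X,\ z\in\prod_iX_i\Big).\tag{2.1}$$

**Assumption B.** The joint feasible set is
$$X=\Big\{x\in\prod_iX_i:\ g_c(h(x))\le0,\ c=1,\dots,m\Big\},\qquad h(x)=(h_1(x_1),\dots,h_N(x_N)),$$
where:

(a) each activity level $h_i:X_i\to\mathbb R$ is continuous and convex;

(b) each $g_c$ is convex and differentiable on a neighborhood of the box $E=\prod_ih_i(X_i)$, and $0\le\nabla g_c(e)\le\nabla g_c(e')$ whenever $e\le e'$ in $E$;

(c) a point $\hat x\in\prod_iX_i$ with $g_c(h(\hat x))\le-1$ for all $c$ is known, as is a number $\Omega\ge2$ with $\sum_c(g_c(e))_+\le\Omega$ on $E$.

Part (c) is Slater's condition after scaling the constraints. Part (b) holds for affine functions with nonnegative slopes. It also holds for sums of differentiable, nondecreasing convex functions of nonnegative linear forms, such as delays along a route. With scalar players and $h_i(x_i)=\pm x_i$, it covers all linear systems in which each column has one sign.

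**Remark 2.1.** A player may also control several blocks $x_i$, each with its own $X_i$, $f_i$ and $h_i$, provided no constraint involves two of them. Its feasible set is then the product of the sets $K_i(x)$. Treating the blocks as separate players leaves the QVI unchanged, and weights are then assigned to blocks.

## 3. Preliminaries

Define the regularized gains $\gamma(x;z)\in\mathbb R^N$ and, for $r\ge0$, the regularized gap by
$$\gamma_i(x;z_i)=\ell_i(x;z_i)-\frac\mu6\|z_i-x_i\|^2,\qquad \Gamma_r(x)=\max_{z\in X}r^T\gamma(x;z).$$
For $x\in X$, the function $r\mapsto\Gamma_r(x)$ is nonnegative, subadditive and positively homogeneous. Each $\gamma_i$ is concave in $z_i$, and $\|\gamma(x;z)\|_1\le M$. Throughout,
$$\alpha=\frac1{20\chi}.$$

The first lemma is an inexact form of the descent property of the regularized gap. It holds simultaneously for all weights near $\mathbf 1$.

**Lemma 3.1.** *Let Assumption A hold, let $\|r-\mathbf 1\|_\infty\le1/(2\sqrt\chi)$, and let $x,y\in X$. Put $\eta=\Gamma_r(x)-r^T\gamma(x;y)$. Then*
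$$\frac\mu{24}\|y-x\|^2\le\Gamma_r(x)+\eta,\tag{3.1}$$
$$\Gamma_r\big(x+\alpha(y-x)\big)\le(1-\alpha)\Gamma_r(x)+(1+\alpha)\eta.\tag{3.2}$$

The second lemma is the standard estimate for exponentiated gradients.

**Lemma 3.2.** *Let $R,\delta>0$, let $J\ge2(R/\delta)^2\ln(2N)$ be an integer, and let $w^1,\dots,w^J\in[-1,1]^N$. Define*
$$\sigma^j=-\frac\delta R\sum_{l<j}w^l,\qquad t_i^j=\frac{R\sinh\sigma_i^j}{\sum_{i'}\cosh\sigma_{i'}^j}.\tag{3.3}$$
*Then $\|t^j\|_1\le R$ for all $j$, and*
$$\sum_{j=1}^J(w^j)^Tt^j+R\,\Big\|\sum_{j=1}^Jw^j\Big\|_\infty\le J\delta.\tag{3.4}$$

## 4. The algorithm and its properties

### 4.1. Prediction and correction

At $x\in X$, consider the problem
$$\max\ \mathbf 1^Tt\qquad\text{subject to}\qquad y\in X,\quad t\le\gamma(x;y),\quad\|t\|_1\le R.\tag{4.1}$$
Here $t_i$ is the gain promised to player $i$, and $R$ limits the total of the promised gains and losses. The Lagrangian dual is
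$$\min_{r\ge0}\ \Gamma_r(x)+R\|r-\mathbf 1\|_\infty.$$
Thus the multipliers of (4.1) play the role of Rosen's weights.

**Definition 4.1.** A pair $(y,r)\in X\times\mathbb R_+^N$ is an *$(R,\xi)$-prediction at $x$* if some $t$ with $\|t\|_1\le R$ satisfies
$$\|(t-\gamma(x;y))_+\|_1\le\xi,\tag{4.2}$$
$$\Gamma_r(x)+R\|r-\mathbf 1\|_\infty\le\mathbf 1^Tt+\xi/2.\tag{4.3}$$

Predictions always exist. Indeed, $y=x$ and $t=-(R/N)\mathbf 1$ satisfy the dualized inequalities strictly, so strong duality holds with attainment.

**Algorithm 4.1.**

*Step 0.* Choose $x^0\in X$, $0<\theta\le1/(2\sqrt\chi)$ and an integer $\bar k\ge1$. Set $r^0=\mathbf 1$ and $k=0$. Define
$$R_k=\frac{2M}\theta(1-\alpha)^k,\qquad \xi_k=\frac{\theta\,\bar k\,R_{k+1}}{10(k+\bar k)(k+\bar k+1)}.$$

*Step 1 (prediction).* Find an $(R_k,\xi_k)$-prediction $(y^k,r^{k+1})$ at $x^k$.

*Step 2 (correction).* Set $x^{k+1}=x^k+\alpha(y^k-x^k)$, increase $k$ by one, and return to Step 1.

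The radius $R_k$ decreases geometrically, whereas $R_k/\xi_k=O(\bar k/\theta)$ during the first $\bar k$ iterations. It therefore suffices to solve (4.1) at a cost polynomial in $R/\xi$. We now do this under Assumption B.

### 4.2. Repairing a vector of promised gains

Fix $x\in X$, and let $\bar t_i=\max_{z_i\in X_i}\gamma_i(x;z_i)$. For $t_i\le\bar t_i$, player $i$ finds the least activity that gives it the gain $t_i$:
$$e_i(t_i)=\min\{h_i(z_i):z_i\in X_i,\ \gamma_i(x;z_i)\ge t_i\}.\tag{4.4}$$
Let $z_i(t_i)$ be a minimizer. For $t_i<\bar t_i$, Slater's condition holds in (4.4), and we fix a Lagrange multiplier $\pi_i(t_i)\ge0$.

Problem (4.4) contains no shared constraint. If $f_i=0$ and $\mu>0$, one solution is the projection of $x_i-3F_i(x)/\mu$ onto $\{z_i\in X_i:h_i(z_i)\le e_i(t_i)\}$.

For $t\le\bar t$ and $t<\bar t$, respectively, define
$$V(t)=\sum_c\big(g_c(e(t))\big)_+,\qquad p_i(t)=\pi_i(t_i)\sum_{c:\ g_c(e(t))>0}\partial_ig_c(e(t)).$$

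**Lemma 4.1.** *Let Assumption B hold. Then $0\le V\le\Omega$, and $V(\gamma(x;z))=0$ for all $z\in X$. Moreover,*
$$V(t')\ge V(t)+p(t)^T(t'-t)\qquad(t<\bar t,\ t'\le\bar t),\tag{4.5}$$
$$0\le p(t)\le p(t')\qquad(t\le t'<\bar t).\tag{4.6}$$

The next procedure either makes a promise nearly feasible by reducing it slightly, or finds weights for which the promise is too large.

**Procedure 4.2 (repair).** The input is $t\in\mathbb R^N$, $\delta>0$ and an integer $P\ge1$.

1. If $\|(t-\bar t)_+\|_1>\delta$, *reject* and return the indicator vector $w$ of $\{i:t_i>\bar t_i\}$. Otherwise set $s=\min\{t,\bar t\}$.

2. For $v=\Omega,\ \Omega/2,\ \dots,\ 2^{1-P}\Omega$, perform one phase. Set $d=(\delta/N)\mathbf 1$ and repeat the following pass.
   - If $V(s-d)\le v/2$, replace $s$ by $s-d$ and end the phase.
   - Otherwise put $w=(2\delta/v)\,p(s-d)$. If $w\le\mathbf 1$, *reject* and return $w$.
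   - Otherwise double $d_i$ for every $i$ with $w_i>1$.

3. *Accept* and return $s$.

**Lemma 4.2.** *Under Assumption B, Procedure 4.2 stops after at most $P\log_2(6N)$ passes. If it rejects, then*
$$w\in[0,1]^N,\qquad w^Tt>\Gamma_w(x)+\delta.\tag{4.7}$$
*If it accepts, then*
$$s\le\min\{t,\bar t\},\qquad\|t-s\|_1\le(3P+1)\delta,\qquad V(s)\le2^{-P}\Omega.\tag{4.8}$$

### 4.3. Computing a prediction

**Procedure 4.3 (prediction).** The input is $x\in X$, $R>0$ and $0<\xi\le M$.

1. Set
$$\tau=\frac\xi{4M},\quad P=\Big\lceil\log_2\frac\Omega\tau\Big\rceil,\quad\delta=\frac\xi{6P+2},\quad J=\big\lceil2(R/\delta)^2\ln(2N)\big\rceil.$$

2. For $j=1,\dots,J$, form $t^j$ by (3.3) and apply Procedure 4.2 to it. If $t^j$ is rejected, let $w^j$ be the returned vector. If it is accepted, let $w^j=-\mathbf 1$.

3. Let $J_1$ be the number of acceptances. Choose an accepted vector $t$ with the largest $\mathbf 1^Tt$, and let $s$ be the vector returned for it. Output
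$$y=(1-\tau)z(s)+\tau\hat x,\qquad r=\frac1{J_1}\sum_{j\text{ rejected}}w^j.$$

**Lemma 4.3.** *Under Assumption B, $J_1\ge1$ and the output is an $(R,\xi)$-prediction at $x$.*

Only running sums and the best accepted vector need to be stored.

## 5. Global convergence and complexity

The convergence theorem does not use Assumption B.

**Theorem 5.1.** *Let Assumption A hold, and put $\rho=\sqrt{1-\alpha}$. The iterates of Algorithm 4.1 satisfy*
$$x^k\in X,\qquad\|r^k-\mathbf 1\|_\infty\le\theta,\qquad G_{r^k}(x^k)\le3M\rho^k.$$
*Every cluster point of $(x^k)$ is a normalized equilibrium with weights in $[1-\theta,1+\theta]^N$. If $\mu>0$, the sequence converges to such an equilibrium $x^\infty$, and*
$$\|x^k-x^\infty\|\le20\sqrt{M/\mu}\;\rho^k.$$

We count the cost in *rounds*. In one round:

- each player solves (4.4) once, or computes $\bar t_i$, and updates its own variables;
- the values $g_c(e)$ and one linear combination of the gradients $\nabla g_c(e)$ are evaluated at one point;
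- $O(N+m)$ further scalar operations are performed, which are componentwise apart from a constant number of sums or maxima.

For linear constraints, the second item is one product with the constraint matrix and one with its transpose. We use exact real arithmetic, including square roots and exponentials.

**Theorem 5.2.** *Let Assumptions A and B hold, let $0<\varepsilon\le1/2$, and let $0<\theta\le1/(2\sqrt\chi)$. Run Algorithm 4.1 with Procedure 4.3 for $\bar k=\lceil40\chi\ln(20/\varepsilon)\rceil$ iterations. It returns $x\in X$ and $r\in[1-\theta,1+\theta]^N$ with*
$$G_r(x)\le\varepsilon M.$$
*If $\mu>0$, then $x$ is within distance $\varepsilon\sqrt{M/\mu}$ of an exact normalized equilibrium with weights in $[1-\theta,1+\theta]^N$. The computation uses $\bar k$ evaluations of $F$ and*
$$O\big(\chi^3\theta^{-2}\ln^6(\chi\Omega/\varepsilon)\,\ln^2(2N)\big)$$
*rounds, with an absolute implied constant.*

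For an absolute error tolerance, $M$ and $M/\mu$ therefore enter only through logarithms. For linear packing constraints, $\Omega$ can be eliminated.

**Corollary 5.1.** *Suppose the players are scalar, $f_i=0$, Assumption A holds, and*
$$X=\{x:0\le x\le\bar x,\ Ax\le b\},\qquad A\ge0,\quad b>0.$$
*Let $Z$ be $N+m$ plus the number of nonzero entries of $A$. Apart from the evaluations of $F$, the conclusions of Theorem 5.2 are reached in*
$$O\big(Z\chi^3\theta^{-2}\ln^8(2\chi Nm/\varepsilon)\big)$$
*operations and parallel depth $O\big(\chi^3\theta^{-2}\ln^9(2\chi Nm/\varepsilon)\big)$.*

The case $\mu=0$ gives a statement about linear programming.

**Corollary 5.2.** *Consider $\max\{c^Tx:x\ge0,\ Ax\le b\}$, where $b,c>0$ and $A\ge0$ has no zero column. For $\varepsilon,\theta\in(0,1/2]$, one can compute a vector $\tilde c$ with $|\tilde c_i-c_i|\le\theta c_i$, and a feasible point attaining at least $1-\varepsilon$ times the optimal value for $\tilde c$. This takes $O(Z\theta^{-2}\ln^8(2Nm/\varepsilon))$ operations and depth $O(\theta^{-2}\ln^9(2Nm/\varepsilon))$.*

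## 6. Comparison with other methods

Let $\mathcal C_N$ be the class of games with $X_i=[0,1]$, $f_i=0$, $F(x)=x-\mathbf 1$, and at most $N$ shared constraints $Ax\le b$, where
$$A\ge0,\qquad b>0,\qquad A\mathbf 1\le Nb.$$
For $N\ge2$ we may take $\mu=\chi=1$, $M=2N$, $\hat x=0$ and $\Omega=N^2$. With any fixed $\theta$, our method comes within distance $\varepsilon$ of an equilibrium using $O(\ln^8(N/\varepsilon))$ products with $A$ and $A^T$.

Computing $K(x)$, like a matrix–vector product, takes one pass over $A$. However, it can reveal much less.

**Theorem 6.1.** *Let $N=2k^2$ with $k\ge2$. Suppose a deterministic method learns about the shared constraints only by requesting $K(x)$ at fewer than $k$ points $x\in[0,1]^N$. Then, for some game in $\mathcal C_N$, its output is at distance at least $1/2$ from every GNE.*

This allows any number of projections onto each requested set and any line search on $F$. The next result shows that the freedom in the weights is also needed.

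**Theorem 6.2.** *Let $N=4k$ with $k\ge1$. Suppose a deterministic method knows $b$ and accesses $A$ through fewer than $k$ products with $A$ or $A^T$. Then, for some game in $\mathcal C_N$, its output is at distance greater than $N^{-2}/12$ from every normalized equilibrium whose weights satisfy $\|r-\mathbf 1\|_\infty\le N^{-5/2}/12$. This includes the variational equilibrium.*

In particular, no deterministic method in this model can replace the factor $\theta^{-2}$ in Theorem 5.2 by a power of $\ln(1/\theta)$.

The same instances can be read as games with one player who controls all $N$ coordinates. The only GNE is then the variational equilibrium. Hence the restriction to one activity level per player cannot simply be removed in the matrix–vector model.

## 7. Concluding remarks

Under Assumptions A and B, the accuracy of an equilibrium and the accuracy of its weights have different costs. The first is polylogarithmic, even for dense and nonlinear constraints. The second is polynomial, and necessarily so for deterministic matrix–vector methods with polylogarithmic dependence on $N$.

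These are complexity results. The constants and logarithmic exponents are large, and we report no numerical experiments. The best exponents of $\chi$ and $1/\theta$ remain open, as does the treatment of structured players who substitute between several resources.

## Appendix

### Proof of Lemma 3.1

Put $a=\mu/3$, $d=y-x$, $x^+=x+\alpha d$ and $D=F(x^+)-F(x)$. Write $\langle u,v\rangle_r=\sum_ir_iu_i^Tv_i$, with norm $\|\cdot\|_r$, and let $\phi(z)=r^T\gamma(x;z)$. Note that $1/2\le r_i\le3/2$.

The function $\phi$ is strongly concave with modulus $a\ge0$ in this norm. Since $\phi((y+z)/2)\le\Gamma_r(x)$, we have
$$\frac a4\|z-y\|_r^2\le2\Gamma_r(x)-\phi(y)-\phi(z)\qquad(z\in X).\tag{A.1}$$
Taking $z=x$ gives (3.1).

Let $S_0=D^Td$. Assumption A gives $\alpha\mu\|d\|^2\le S_0$ and $\|D\|^2\le\alpha\chi\mu S_0$. Hence $\|D\|\|d\|\le\sqrt\chi\,S_0$, and
$$S:=\langle D,d\rangle_r\ge S_0-\|r-\mathbf 1\|_\infty\|D\|\|d\|\ge S_0/2\ge0.$$
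It follows that
$$a\alpha\|d\|_r^2\le S,\qquad\|D\|_r^2\le9a\alpha\chi S.\tag{A.2}$$

Convexity of the $f_i$ gives
$$\alpha\langle F(x),d\rangle_r+\sum_ir_i\big(f_i(x_i^+)-f_i(x_i)\big)\le-\alpha\phi(y)-\frac{a\alpha}2\|d\|_r^2.$$
Expand $r^T\gamma(x^+;z)$, use this inequality, and write $z-x=d+(z-y)$. For $z\in X$ we obtain
$$r^T\gamma(x^+;z)\le\phi(z)-\alpha\phi(y)+(1-\alpha)\Big(\frac{a\alpha}2\|d\|_r^2-S\Big)+\langle a\alpha d-D,\,z-y\rangle_r.\tag{A.3}$$
By (A.2), the third term is at most $-(1-\alpha)S/2$. Also,
$$\|a\alpha d-D\|_r^2=a\alpha\big(a\alpha\|d\|_r^2-2S\big)+\|D\|_r^2\le9a\alpha\chi S.$$
The last term of (A.3) is therefore at most $9\alpha\chi S+\frac a4\|z-y\|_r^2$.

Since $9\alpha\chi=9/20\le(1-\alpha)/2$, the terms containing $S$ have nonpositive sum. By (A.1),
$$r^T\gamma(x^+;z)\le2\Gamma_r(x)-(1+\alpha)\phi(y)=(1-\alpha)\Gamma_r(x)+(1+\alpha)\eta.$$
Maximizing over $z\in X$ proves (3.2). ∎

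### Proof of Lemma 3.2

The bound on $\|t^j\|_1$ follows from $|\sinh|\le\cosh$. Let $\Phi(\sigma)=\ln\sum_i2\cosh\sigma_i$. Then
$$\Phi(0)=\ln(2N),\quad\Phi(\sigma)\ge\|\sigma\|_\infty,\quad\nabla\Phi(\sigma^j)=t^j/R,\quad v^T\nabla^2\Phi(\sigma)v\le\|v\|_\infty^2.$$
Applying Taylor's formula to each of the $J$ updates gives
$$\frac\delta R\Big\|\sum_jw^j\Big\|_\infty\le\Phi(\sigma^{J+1})\le\ln(2N)-\frac\delta{R^2}\sum_j(w^j)^Tt^j+\frac{J\delta^2}{2R^2}.$$
Multiply by $R^2/\delta$ and use $R^2\ln(2N)/\delta\le J\delta/2$. ∎

### Proof of Lemma 4.1

Since $e(t)\in E$, we have $0\le V\le\Omega$. If $z\in X$, then $e(\gamma(x;z))\le h(z)$. Each $g_c$ is nondecreasing on $E$, so $V(\gamma(x;z))=0$.

The multiplier in (4.4) is a subgradient of the value function:
$$e_i(t_i')\ge e_i(t_i)+\pi_i(t_i)(t_i'-t_i).$$
In particular, $\pi_i$ is nondecreasing. Since $g_c$ is convex with nonnegative gradient,
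$$g_c(e(t'))\ge g_c(e(t))+\sum_i\partial_ig_c(e(t))\,\pi_i(t_i)(t_i'-t_i).$$
Summing over the constraints violated at $e(t)$ proves (4.5).

If $t\le t'$, then $e(t)\le e(t')$. Every constraint violated at $e(t)$ is therefore violated at $e(t')$. The nonnegative factors $\pi_i$ and $\partial_ig_c$ do not decrease, which proves (4.6). ∎

### Proof of Lemma 4.2

Consider a phase that starts with $s\le\bar t$ and $V(s)\le v$. This holds for the first phase by Lemma 4.1, and for later phases by the stopping test. Put $d^0=0$. Let $d^l$ be the value of $d$ at pass $l\ge1$, and put $s^l=s-d^l$. Then $s^l<\bar t$ for $l\ge1$, so $p(s^l)$ is defined.

Suppose passes $1,\dots,L$ all end by doubling. Let $H_l\ne\emptyset$ be the set of coordinates doubled in pass $l$. The points $s^l$ decrease, so (4.6) gives
$$H_1\supseteq H_2\supseteq\dots\supseteq H_L.$$
For $i\in H_l$ we consequently have
$$d_i^{l+1}-d_i^l=d_i^l\le2(d_i^l-d_i^{l-1}),\qquad 1<\frac{2\delta}v\,p_i(s^l).$$
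Using $p\ge0$ and (4.5), we obtain
$$\|d^{l+1}-d^l\|_1\le\frac{4\delta}v\,p(s^l)^T(d^l-d^{l-1})\le\frac{4\delta}v\big(V(s^{l-1})-V(s^l)\big).$$
Now $V(s^0)\le v$ and $V(s^L)>v/2$. Summing over $l$ gives
$$\|d^{L+1}\|_1\le\delta+2\delta=3\delta.$$
Any $i\in H_L$ has been doubled $L$ times, so $2^L\delta/N\le3\delta$. Thus a phase has at most $1+\log_2(3N)$ passes and changes $s$ by at most $3\delta$ in the $\ell_1$ norm. Step 1 changes $t$ by at most $\delta$. This proves the bound on the number of passes and (4.8).

Let $z\in X$. If rejection occurs in Step 1, then
$$w^T(t-\gamma(x;z))\ge w^T(t-\bar t)>\delta.$$
If it occurs in Step 2, then $w\in[0,1]^N$ and $s-d\le t$. Lemma 4.1 gives
$$w^T(t-\gamma(x;z))\ge\frac{2\delta}v\,p(s-d)^T\big(s-d-\gamma(x;z)\big)\ge\frac{2\delta}v\,V(s-d)>\delta.$$
Choosing $z$ to attain $\Gamma_w(x)$ proves (4.7). ∎

### Proof of Lemma 4.3

If every $t^j$ were rejected, then (4.7) and $\Gamma_w(x)\ge0$ would contradict (3.4). Hence $J_1\ge1$.

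By construction, $r\ge0$ and $\sum_jw^j=J_1(r-\mathbf 1)$. By (4.7) and the subadditivity and homogeneity of $\Gamma_w$ in $w$,
$$\sum_j(w^j)^Tt^j\ge J_1\Gamma_r(x)+(J-J_1)\delta-J_1\mathbf 1^Tt.$$
Substitute this in (3.4) and divide by $J_1$. We get
$$\Gamma_r(x)+R\|r-\mathbf 1\|_\infty\le\mathbf 1^Tt+\delta.$$
Since $\delta\le\xi/2$, this gives (4.3). Lemma 3.2 also gives $\|t\|_1\le R$.

Each $g_c\circ h$ is convex, and $g_c(h(z(s)))\le V(s)\le\tau$ by (4.8). Hence
$$g_c(h(y))\le(1-\tau)\tau-\tau\le0,$$
so $y\in X$. Concavity of the gains gives
$$\gamma(x;y)\ge s+\tau\big(\gamma(x;\hat x)-\gamma(x;z(s))\big).$$
Therefore
$$\|(t-\gamma(x;y))_+\|_1\le(3P+1)\delta+2\tau M=\xi,$$
which is (4.2). ∎

### Proof of Theorem 5.1

Feasibility follows from the convexity of $X$. Define
$$W_k=\Gamma_{r^k}(x^k)+R_k\|r^k-\mathbf 1\|_\infty,\qquad\theta_k=\theta\Big(1-\frac{\bar k}{2(k+\bar k)}\Big).$$
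Then $\theta_k<\theta$ and $\theta_{k+1}=\theta_k+5\xi_k/R_{k+1}$. We prove by induction that
$$W_k\le\theta_kR_k.\tag{A.4}$$
For $k=0$ we have $W_0\le M=\theta_0R_0$.

Assume (A.4), so that $\|r^k-\mathbf 1\|_\infty\le\theta$. Let $t$ be the vector associated with the $k$th prediction. For every $r$ with $\|r-\mathbf 1\|_\infty\le1/2$, the bounds $\|t\|_1\le R_k$ and (4.2) give
$$\mathbf 1^Tt\le r^T\gamma(x^k;y^k)+R_k\|r-\mathbf 1\|_\infty+\tfrac32\xi_k.$$
Combining this with (4.3), we obtain
$$\Gamma_{r^{k+1}}(x^k)+R_k\|r^{k+1}-\mathbf 1\|_\infty\le r^T\gamma(x^k;y^k)+R_k\|r-\mathbf 1\|_\infty+2\xi_k.\tag{A.5}$$

First take $r=r^k$ in (A.5). This yields
$$\Gamma_{r^{k+1}}(x^k)+R_k\|r^{k+1}-\mathbf 1\|_\infty\le W_k+2\xi_k\le\theta_{k+1}R_k.\tag{A.6}$$
Thus $\|r^{k+1}-\mathbf 1\|_\infty\le\theta$, and we may also take $r=r^{k+1}$ in (A.5). This yields
$$\Gamma_{r^{k+1}}(x^k)-(r^{k+1})^T\gamma(x^k;y^k)\le2\xi_k.\tag{A.7}$$
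Apply (3.2) with the weights $r^{k+1}$, and use $R_{k+1}=(1-\alpha)R_k$. Then
$$W_{k+1}\le(1-\alpha)(W_k+2\xi_k)+2(1+\alpha)\xi_k\le\theta_kR_{k+1}+5\xi_k=\theta_{k+1}R_{k+1}.$$
This proves (A.4). In particular, $\Gamma_{r^k}(x^k)\le\theta R_k=2M\rho^{2k}$.

Let $z\in X$ and $\lambda\in(0,1]$. Test $\Gamma_{r^k}(x^k)$ at $x^k+\lambda(z-x^k)$. Concavity of $\ell_i$ in its second argument and (2.1) give
$$\Gamma_{r^k}(x^k)\ge\lambda\sum_ir_i^k\ell_i(x^k;z_i)-\lambda^2M/4.$$
With $\lambda=\rho^k$ we get $G_{r^k}(x^k)\le3M\rho^k$. The function $G_r(x)$ is continuous in $(r,x)$, and the weights lie in a compact set. This proves the statement about cluster points.

Finally, let $\mu>0$. Since $\xi_k\le\theta R_k/20$, the estimates (3.1), (A.6) and (A.7) give
$$\frac\mu{24}\|y^k-x^k\|^2\le2\theta R_k=4M\rho^{2k}.$$
Hence $\|x^{k+1}-x^k\|\le10\alpha\sqrt{M/\mu}\,\rho^k$. Summing this geometric series, with $1-\rho\ge\alpha/2$, proves convergence and the distance bound. ∎

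### Proof of Theorem 5.2

We have $\xi_k\le M/10$, so Lemma 4.3 applies at every iteration. Also $\rho^{\bar k}\le e^{-\alpha\bar k/2}\le\varepsilon/20$. The accuracy statements therefore follow from Theorem 5.1. Each iteration evaluates $F$ only at $x^k$.

Put $\Lambda=\ln(\chi\Omega/\varepsilon)\ge1$. For $k<\bar k$,
$$\xi_k\ge\frac{\theta R_{k+1}}{40\bar k},\qquad\frac{R_k}{\xi_k}\le\frac{43\bar k}\theta,\qquad\frac M{\xi_k}\le20\bar k\,(1-\alpha)^{-\bar k}.$$
Since $\alpha\bar k=O(\ln(1/\varepsilon))$, Procedure 4.3 has
$$P=O(\Lambda),\qquad R_k/\delta=O(\chi\Lambda^2/\theta),\qquad J=O\big(\chi^2\theta^{-2}\Lambda^4\ln(2N)\big).$$
By Lemma 4.2, an iteration takes $O(JP\ln(2N))$ rounds. Multiplying by $\bar k=O(\chi\Lambda)$ proves the bound. ∎

### Proof of Corollaries 5.1 and 5.2

Replace $\bar x_i$ by the minimum of $\bar x_i$ and the numbers $b_c/A_{ci}$ with $A_{ci}>0$. This leaves $X$ unchanged. Assumption B then holds with
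$$h_i(x_i)=x_i,\qquad g_c(e)=(Ae)_c/b_c-1,\qquad\hat x=0,\qquad\Omega=2Nm.$$
Problem (4.4) asks for the left endpoint of an interval defined by one linear or quadratic inequality. Its solution and multiplier take $O(1)$ operations. A round therefore takes $O(Z)$ operations and depth $O(\ln(2Nm))$. This proves Corollary 5.1.

For Corollary 5.2, take $\bar x_i=\min\{b_j/A_{ji}:A_{ji}>0\}$, $F=-c$, $\mu=0$, $\chi=1$ and $M=c^T\bar x$. Setting one coordinate to $\bar x_i$ and the others to zero gives a feasible point. Hence $M\le N\,\mathrm{OPT}(c)$.

Run the method with accuracy $\varepsilon/(2N)$, and set $\tilde c_i=r_ic_i$. Then
$$\mathrm{OPT}(\tilde c)-\tilde c^Tx=G_r(x)\le\frac\varepsilon2\,\mathrm{OPT}(c)\le\varepsilon\,\mathrm{OPT}(\tilde c).\qquad∎$$

### Proof of Theorem 6.1

We may assume that there are exactly $k-1$ queries. Write $x(S)=\sum_{i\in S}x_i$. At query $x^j$, let $S_j$ consist of $2k$ indices with the largest coordinates of $x^j$ outside $S_1\cup\dots\cup S_{j-1}$. Answer according to the constraints
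$$x(S_l)\le l,\qquad l=1,\dots,j.$$
After the last query, let $S_k$ be the set of the remaining $2k$ indices.

We claim that the constraints with $l>j$ do not change $K(x^j)$. Suppose $z\in[0,1]^N$ differs from $x^j$ in at most one coordinate and satisfies $z(S_j)\le j$. By construction, $x^j(S_l)\le x^j(S_j)$. Changing one coordinate changes the difference of these sums by at most one. Thus
$$z(S_l)\le z(S_j)+1\le j+1\le l,$$
which proves the claim.

All answers are therefore consistent with two games in $\mathcal C_N$: the one with the first $k-1$ constraints, and the one with all $k$. Every GNE of the first has $x(S_k)=2k$, because the players in $S_k$ face no shared constraint. Every GNE of the second has $x(S_k)\le k$.

The two equilibrium sets are at distance at least $k/\sqrt{2k}\ge1$. The method returns the same point for both games, so this point is at distance at least $1/2$ from one of the sets. ∎

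### Proof of Theorem 6.2

For an orthonormal basis $q_1,\dots,q_{N-1}$ of $\mathbf 1^\perp$, define
$$Q=\sum_{j=1}^{N-2}q_{j+1}q_j^T,\qquad B=\frac12\Big(I-\frac{\mathbf 1\mathbf 1^T}N-Q\Big),\qquad A=\frac{\mathbf 1\mathbf 1^T+B}N.$$
Since $\|B\|\le1$, the matrix $A$ is nonnegative. Also $A\mathbf 1=A^T\mathbf 1=\mathbf 1$. On $\mathbf 1^\perp$, the inverse of $B$ is $2\sum_{j=0}^{N-2}Q^j$, which has norm at most $2N$.

Put $q=\sum_jq_j$ and $\beta=N^{-5/2}/4$. Since $Bq=q_1/2$, we may define
$$x^*=\tfrac12\mathbf 1+\beta q,\qquad b=Ax^*=\tfrac12\mathbf 1+\frac\beta{2N}q_1.$$
Then $x^*\in[0,1]^N$ and $b\ge\mathbf 1/4$, so the game belongs to $\mathcal C_N$.

With the inverse taken on $\mathbf 1^\perp$, let
$$\lambda=\tfrac12\mathbf 1-N\beta B^{-T}q.$$
The second term has norm at most $2N^{5/2}\beta=1/2$, so $\lambda\ge0$. Moreover, $A^T\lambda=\mathbf 1-x^*=-F(x^*)$, and all shared constraints are active at $x^*$. Hence $x^*$ is the variational equilibrium.

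We now choose the basis against the method, assuming exactly $k-1$ products. Fix $q_1$, which determines $b$. At product $j$, choose $q_{2j}$ so that the query vector lies in $\operatorname{span}\{\mathbf 1,q_1,\dots,q_{2j}\}$. Then choose any further orthonormal vector $q_{2j+1}\in\mathbf 1^\perp$. These vectors determine the product with either $A$ or $A^T$.

At the end, only $q_1,\dots,q_{2k-1}$ are fixed. Complete the basis, and obtain a second completion by reversing the signs of the remaining $N/2$ vectors. Both games give the same answers. Their variational equilibria are at distance
$$2\beta\sqrt{N/2}>N^{-2}/3.$$
For one of the games, the output is therefore farther than $N^{-2}/6$ from $x^*$.

Let $x^r$ be a normalized equilibrium of that game with weights $r$. Adding the variational inequalities for $x^r$ and $x^*$ gives
$$\|x^r-x^*\|^2\le\|r-\mathbf 1\|_\infty\,\|F(x^r)\|\,\|x^r-x^*\|.$$
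Since $\|F(x^r)\|\le\sqrt N$, the condition on $r$ implies $\|x^r-x^*\|\le N^{-2}/12$. The triangle inequality completes the proof. ∎
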